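\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\G}{\mathscr G}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\dt}{\,\mathrm dt}
\newcommand{\hs}{\hat\sigma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spur}{sp}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\begin{center}
\textbf{EXACT MINIMAX OBSERVATION OF THE WHOLE STATE UNDER ZERO-MEAN NOISE
OF BOUNDED MEAN ENERGY, AND A CHARACTERIZATION OF ELLIPSOIDS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.}
A linear system is driven by an unknown input from a Hilbert ball. Its output
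is corrupted by noise with zero mean, bounded trace of the correlation
operator, and an otherwise arbitrary law. The whole state, or any Hilbert-valued
linear function of it, is to be estimated in mean square. We prove that the
minimax error over all estimates, nonlinear ones included, is attained by a
linear estimate whenever it is finite. As a function of the noise energy, it is
the least concave majorant of the largest minimax error of a single unit
functional. No commutativity, compactness or unique solvability is assumed.
Conversely, ellipsoids are the only bounded closed convex input sets for which
affine estimates are minimax for all bounded linear sensors and targets. We
also construct a periodic boundary value problem (BVP) in which a nonlinear
causal filter has a smaller integrated error than every affine causal filter.

\section*{Problem statement}

Our model case is the periodic BVP
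\begin{equation}\label{eq:bvp}
\dot x(t)-A(t)x(t)=B(t)f(t),\quad x(0)=x(\omega),\qquad
\int_0^\omega|f(t)|^2\dt\le1,
\end{equation}
with state $x(t)\in\RR^n$, observed on $[0,\omega]$ through
\begin{equation}\label{eq:y}
y(t)=H(t)x(t)+\eta(t),\qquad M\eta=0,\qquad
\int_0^\omega\spur R_\eta(t,t)\dt\le\alpha .
\end{equation}
The matrices $A,B,H$ are continuous, $\alpha>0$, and $R_\eta$ is the correlation
function of the noise. We write $M$ for expectation, $\spur$ for trace, and a
prime for the adjoint. The homogeneous BVP may have non-zero solutions.

Zhuk, Demidenko and Nakonechniy \cite{ZDN} found the best \emph{linear} estimate
of a \emph{scalar} functional of $x$ in this model. We remove both restrictions
and ask how accurately the trajectory itself can be recovered by any method.

The answer holds in a wider setting. Let $V$ be a real vector space, and let
\[
F:V\to\X,\qquad H:V\to\Y,\qquad Q:V\to\Z
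\]
be arbitrary linear maps into real separable Hilbert spaces. They are the input,
the sensor and the target. Let $\G_\alpha$ be the set of random elements $\eta$
of $\Y$ with $M\eta=0$ and $M\|\eta\|^2\le\alpha$. For
\eqref{eq:bvp}, \eqref{eq:y}, the space $V$ consists of the pairs $v=(x,f)$
satisfying the equation and the boundary condition, $Fv=f$, and
$Hv=H(\cdot)x(\cdot)$. The whole state corresponds to $Qv=x\in\mathbb L_2^n$.

\begin{dfn}
An \emph{estimate} is a Borel map $\varphi:\Y\to\Z$. Its \emph{guaranteed
error} and the \emph{minimax error} are\footnote{As in \cite{ZDN}, the supremum
is over pairs, so the worst noise law may depend on $v$. For the BVP one may
also require mean-square continuity of $\eta$. The results do not change, since
the noise in our lower bounds takes values in the span of finitely many
continuous functions.}
\[
\sigma(\varphi):=\sup_{\|Fv\|\le1,\ \eta\in\G_\alpha}
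M\|Qv-\varphi(Hv+\eta)\|^2,\qquad \hs(\alpha):=\inf_\varphi\sigma(\varphi).
\]
An estimate attaining the infimum is called \emph{minimax}.
\end{dfn}

For $\beta>0$ put
\begin{equation}\label{eq:e}
e(\beta):=\sup\{\|Qv\|^2:\ \|Fv\|^2+\beta^{-1}\|Hv\|^2\le1\}.
\end{equation}
This quantity is finite for all $\beta$ or for none. When finite, it is the
largest of the linear minimax errors of the functionals $(\ell,Qv)$,
$\|\ell\|\le1$, at noise energy $\beta$ (Lemma~\ref{l:1}). Let $\bar e$ be the
least concave majorant of $e$ on $(0,\infty)$.

\begin{thm}\label{t:1}
If $e\equiv+\infty$, then $\hs(\alpha)=+\infty$. Otherwise, for every $\alpha>0$
there is a bounded linear estimate which is minimax among all estimates, and
\[
\hs(\alpha)=\bar e(\alpha)=\min\,(a^2+\alpha b^2),
\]
where the minimum is over all $a,b\ge0$ such that
\begin{equation}\label{eq:ab}
\|Qv\|\le a\|Fv\|+b\|Hv\|,\qquad v\in V.
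\end{equation}
\end{thm}

The oscillator of \cite[Example 1]{ZDN} shows that the majorant is needed. Here
$\omega=2\pi$, $B=I$,
\[
A=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
H(t)=\begin{pmatrix}1/20\\1/2\end{pmatrix}
\begin{pmatrix}\cos t&\sin t\end{pmatrix}.
\]
Write $x=\xi_1(t)(\cos t,\sin t)'+\xi_2(t)(-\sin t,\cos t)'$. Then
$\|f\|^2=\|\dot\xi_1\|^2+\|\dot\xi_2\|^2$ and $\|Hx\|^2=c\|\xi_1\|^2$ with
$c=101/400$. The time average of $\xi_2$ cannot be estimated, so let $Q$ be the
orthogonal projection which removes it. Wirtinger's inequality gives
\[
e(\beta)=\max(1,\beta/c),\qquad \bar e(\beta)=1+\beta/c .
\]
For $\alpha=1$ the hardest functional has error $400/101$, while the minimax
error of $Qx$ is $501/101$.

The next theorem shows that the shape of the input set is essential. An
\emph{ellipsoid} in $\X$ is a set $\{f_0+Lg:\|g\|\le1\}$, where $L$ is a bounded,
possibly degenerate, operator on $\X$.

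\begin{thm}\label{t:2}
Let $\G\subset\X$ be non-empty, bounded, closed and convex. Consider the
estimation of $Qf$, $f\in\G$, from $y=Hf+\eta$, $\eta\in\G_\alpha$. The following
are equivalent:
\begin{itemize}
\item[(a)] $\G$ is an ellipsoid;
\item[(b)] for all bounded linear $H,Q$ and all $\alpha>0$, some affine estimate
is minimax;
\item[(c)] for $\alpha=1$ and all bounded linear $H,Q:\X\to\RR^2$, the infimum of
the guaranteed error over affine estimates equals the minimax error.
\end{itemize}
\end{thm}

Access to the whole observed record is essential too. Call an estimate with
values in $\mathbb L_2(0,\omega)$ \emph{causal} if, for each $t$, the restriction
of $\varphi(y)$ to $[0,t]$ depends only on the restriction of $y$ to $[0,t]$.

\begin{thm}\label{t:3}
There are a uniquely solvable problem \eqref{eq:bvp}, \eqref{eq:y} with $n=2$,
scalar output and $\alpha=1$, and a continuous row $Q(t)$, with the following
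property. For the target $Q(\cdot)x(\cdot)\in\mathbb L_2(0,\omega)$, some causal
estimate has a guaranteed error strictly below the infimum over causal affine
estimates.
\end{thm}

We return to Theorem~\ref{t:1}. When $e$ is finite, let $K_\beta$ be the
regularized least squares estimate associated with
$\|Fv\|^2+\beta^{-1}\|y-Hv\|^2$; it is defined precisely before Lemma~\ref{l:1}.
For the periodic problem, both $K_\beta$ and $e(\beta)$ come from the systems
introduced in \cite{ZDN}.

\begin{col}\label{c:1}
Consider \eqref{eq:bvp}, \eqref{eq:y} with target $Qx$, where
$Q:\mathbb L_2^n\to\Z$ is bounded. Then $\hs(\alpha)<\infty$ iff $Q\psi=0$ for
every solution $\psi$ of the homogeneous BVP with $H\psi=0$. In that case
$K_\beta y=Q\hat x$ for any solution of
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot p&=-A'p-\beta^{-1}H'(y-H\hat x),&\quad p(0)&=p(\omega),\\
\dot{\hat x}&=A\hat x+BB'p,&\hat x(0)&=\hat x(\omega).
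\end{aligned}
\end{equation}
If also $e\not\equiv0$, then $e(\beta)$ is the largest $\lambda>0$ for which
\begin{equation}\label{eq:eig}
\begin{aligned}
\dot z&=-A'z+\beta^{-1}H'Hp-\lambda^{-1}Q'Qp,&\quad z(0)&=z(\omega),\\
\dot p&=Ap+BB'z,&p(0)&=p(\omega)
\end{aligned}
\end{equation}
has a solution with $Qp\ne0$.
\end{col}

For a finite-dimensional target, the minimax error is approached by running
several such observers, each tuned to its own noise level.

\begin{col}\label{c:2}
Let $e$ be finite, $\dim\Z=d<\infty$ and $\delta>0$. There are a basis
$\ell_1,\dots,\ell_d$ of $\Z$, not necessarily orthogonal, and numbers
$\beta_i>0$ such that the estimate $K$ defined by
$(\ell_i,Ky)=(\ell_i,K_{\beta_i}y)$, $i=1,\dots,d$, satisfies
$\sigma(K)\le\hs(\alpha)+\delta$.
\end{col}

The single observer $K_\alpha$ is optimal for each functional separately. For
the whole state its largest possible loss is as follows.

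\begin{col}\label{c:3}
If $e$ is finite, then $\sigma(K_\alpha)\le\frac{3+2\sqrt2}{4}\,\hs(\alpha)$.
Equality, with both sides positive, holds for a periodic problem with constant
coefficients.
\end{col}

Random disturbances may also enter the equation, provided they share one energy
bound with the measurement noise.

\begin{col}\label{c:4}
Let $\zeta$ range over the random elements of a real separable Hilbert space
$\mathcal N$ with $M\zeta=0$ and $M\|\zeta\|^2\le\alpha$. Let $G:\mathcal N\to\Y$
and $L:\mathcal N\to\Z$ be bounded, with $G$ onto. If the minimax error of
estimating $Qv+L\zeta$, $\|Fv\|\le1$, from $y=Hv+G\zeta$ is finite, then a bounded
linear estimate attains it.
\end{col}

\textbf{Example 1.}
Theorem~\ref{t:1} turns sharp inequalities between three Hilbert norms into
exact minimax errors. Let $x\in W_2^2(0,\infty)$ with $\|\ddot x\|\le1$, and
estimate $\dot x$ from $y=x+\eta$. The Hardy--Littlewood inequality
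$\|\dot x\|^2\le2\|x\|\|\ddot x\|$ is sharp \cite[Theorem 259]{HLP}. By dilation,
\eqref{eq:ab} holds iff $ab\ge1/2$. Hence $\hs(\alpha)=\sqrt\alpha$.

\medskip
Theorem~\ref{t:1} is the counterpart, for random noise, of the theorem of Melkman
and Micchelli \cite{MM} that linear methods are optimal when the noise is an
unknown element of a Hilbert ball. For Gaussian noise, linear estimates are
asymptotically optimal on ellipsoids in Pinsker's setting \cite{Pin}, and are
optimal within a factor $5/4$ for functionals \cite{Don}. For general matrices and
zero-mean noise with uncertain covariance, Juditsky and Nemirovski \cite{JN}
proved optimality up to logarithmic factors. The closest exact results are those
of Krivosheev \cite{Kri} and Osipenko \cite{Osi}; see also Wilczy\'nski
\cite{Wil}. The papers \cite{Kri,Osi} treat diagonal and multiplication
operators, with the variance bounded coordinate by coordinate.
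Theorem~\ref{t:2} contrasts with the noise-free case, where linear methods
remain optimal on the intersection of two centred ellipsoids \cite{FL}.

Several ingredients below are borrowed. The noise which either erases or
amplifies the signal is taken from \cite{Kri,Osi}. Together with Donoho's hardest
one-dimensional subproblem \cite{Don}, it already settles scalar targets.
Balancing bias against the norm of a linear estimate is Stechkin's problem
\cite{Ste}, and the smoothing of the largest eigenvalue is standard \cite{Nes}.
One-dimensional subproblems give only $\hs\ge e$. The step from $e$ to $\bar e$
for nonlinear estimates rests on the four-state construction in
Lemma~\ref{l:2}.

\section*{Proofs}

Suppose that $e(\beta)<\infty$. Let $E_\beta$ be the closure of
$\{(Fv,Hv/\sqrt\beta):v\in V\}$ in $\X\times\Y$. The map
$(Fv,Hv/\sqrt\beta)\mapsto Qv$ is well defined and has norm $\sqrt{e(\beta)}$.
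Extend it by continuity to $E_\beta$ and by zero to $E_\beta^\perp$, and write the
extension as
\[
\widetilde Q_\beta(g,h)=T_\beta g+\sqrt\beta\,K_\beta h .
\]
This defines $K_\beta$ and gives $Q=T_\beta F+K_\beta H$. Whenever $Q=TF+KH$ with
bounded $T$ and $K$, the condition $M\eta=0$ yields
\begin{equation}\label{eq:lin}
\sigma(K)=\sup_{v,\eta}\bigl(\|TFv\|^2+M\|K\eta\|^2\bigr)
\le\|T\|^2+\alpha\|K\|^2 .
\end{equation}

The first lemma is the usual duality for functionals, cf.\ \cite{ZDN}.

\begin{lem}\label{l:1}
Let $e$ be finite and $\ell\in\Z$. Among the pairs $(z,u)\in\X\times\Y$ with
\begin{equation}\label{eq:zu}
(\ell,Qv)=(z,Fv)+(u,Hv),\qquad v\in V,
\end{equation}
the pair $(T_\beta'\ell,K_\beta'\ell)$ is the unique minimizer of
$\|z\|^2+\beta\|u\|^2$. The minimum is the least guaranteed error of a linear
estimate of $(\ell,Qv)$ at noise energy $\beta$. Its supremum over $\|\ell\|\le1$
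is $e(\beta)$.
\end{lem}

\begin{proof}
Condition \eqref{eq:zu} says that the projection of $(z,\sqrt\beta u)$ onto
$E_\beta$ is $\widetilde Q_\beta'\ell=(T_\beta'\ell,\sqrt\beta K_\beta'\ell)$. This
gives the first and last assertions. By the Riesz theorem, the largest bias of
the estimate $(u,y)$ is the least $\|z\|$ in \eqref{eq:zu}, and is infinite if
there is no such $z$. The supremum of its variance is $\beta\|u\|^2$.
\end{proof}

\begin{lem}\label{l:2}
If $\hs=\hs(\alpha)<\infty$, then \eqref{eq:ab} holds for some $a,b\ge0$ with
$a^2+\alpha b^2=\hs$.
\end{lem}

\begin{proof}
Let $\mathbf v$ be a random state taking finitely many values with
$\|F\mathbf v\|\le1$, and give each value its own noise from $\G_\alpha$. If the
resulting observation is a function of a random label $\Lambda$, then averaging
the error of any estimate shows that
\begin{equation}\label{eq:bayes}
\hs\ge M\|Q\mathbf v\|^2-M\bigl\|M[Q\mathbf v\mid\Lambda]\bigr\|^2 .
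\end{equation}
Below, $\eps$ is a uniform random sign.

\emph{Step 1: two states.}
Let $\|Fv\|\le1$, $h=\|Hv\|$, $q=\|Qv\|$ and $\rho=h^2/(h^2+\alpha)$. In the state
$\eps v$, let $y=\eps Hv/\rho$ with probability $\rho$, and $y=0$ otherwise.
Outcomes of probability zero are omitted here and below. The noise has mean zero
and mean energy at most $\alpha$. Thus \eqref{eq:bayes} gives
$\hs\ge q^2(1-\rho)$, that is,
\begin{equation}\label{eq:one}
q^2\le\hs\,(1+h^2/\alpha).
\end{equation}

\emph{Step 2: reduction to a pair of vectors.}
If $\hs=0$, then $Q=0$ by \eqref{eq:one} and we are done. Let $\hs>0$. For
$\vartheta\in[0,\pi/2]$ put
\[
a=\sqrt{\hs}\cos\vartheta,\qquad b=\sqrt{\hs/\alpha}\,\sin\vartheta,
\]
so that $a^2+\alpha b^2=\hs$. With $\vartheta_v=\arctan(h/\sqrt\alpha)$ we have
\[
a+bh=\sqrt{\hs(1+h^2/\alpha)}\,\cos(\vartheta-\vartheta_v).
\]
By \eqref{eq:one}, $J_v=\{\vartheta\in[0,\pi/2]:q\le a+bh\}$ is a compact interval
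containing $\vartheta_v$. It suffices to show that any two of these intervals
meet. Then all of them have a common point, for which $\|Qv\|\le a+b\|Hv\|$
whenever $\|Fv\|\le1$. Rescaling $v$ gives \eqref{eq:ab}; if $Fv=0$, let the scale
tend to infinity.

Suppose that $J_{v_1}$ lies strictly to the left of $J_{v_2}$, and fix $\vartheta$
strictly between them. Then $a,b>0$, and $h_i=\|Hv_i\|$, $q_i=\|Qv_i\|$ satisfy
\begin{equation}\label{eq:gap}
q_i>a+bh_i\quad(i=1,2),\qquad h_1<\alpha b/a<h_2 .
\end{equation}
Put
\[
\beta_i=\frac{ah_i}{b},\qquad \rho_i=\frac{bh_i}{a+bh_i},\qquad
\rho=\frac{h_2^2}{h_2^2+\alpha},\qquad
\kappa=\frac{(\alpha-\beta_1)\rho^2}{h_2^2}.
\]
Then $\beta_1<\alpha<\beta_2$, and $\rho_i=h_i^2/(h_i^2+\beta_i)$ if $h_i>0$. Hence
$\rho_1<\rho_2<\rho$ and
\begin{equation}\label{eq:kappa}
0<\kappa\le\alpha\rho/h_2^2=1-\rho<1-\rho_1 .
\end{equation}
Choose $s_1,s_2>0$ with $s_1+s_2=1$ and $s_1\beta_1+s_2\beta_2=\alpha$.

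\emph{Step 3: four states.}
We would like to use noise energy $\beta_i$ at $\pm v_i$, but $\beta_2$ exceeds
the bound. Instead, the states $\pm v_1$ spend their spare energy on imitating
the outputs of $\pm v_2$. Let $\mathbf v=\eps v_i$ with probability $s_i$. Given
the state, draw $y$ as follows:
\[
\begin{array}{c|ccc}
\text{state}&y=\eps Hv_1/\rho_1&y=\eps Hv_2/\rho&y=-\eps Hv_2/\rho\\ \hline
\eps v_1&\rho_1&\kappa/2&\kappa/2\\
\eps v_2&0&\rho&0
\end{array}
\]
With the remaining probability, which is non-negative by \eqref{eq:kappa}, let
$y=0$. In each state the mean of $y$ is $H\mathbf v$. The mean noise energy is
$h_2^2/\rho-h_2^2=\alpha$ at $\pm v_2$, and
$\beta_1+\kappa h_2^2/\rho^2=\alpha$ at $\pm v_1$. So all four noises belong to
$\G_\alpha$.

Give the outputs $\pm Hv_1/\rho_1$, $\pm Hv_2/\rho$ and $0$ the five labels
$(1,\pm)$, $(2,\pm)$ and $0$. The labels remain distinct even if some outputs
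coincide. The labels $(1,\pm)$ have total probability $s_1\rho_1$, and the
conditional means of $Q\mathbf v$ there are $\pm Qv_1$. At the label $0$ the
conditional mean is zero. The labels $(2,\pm)$ have total probability
\[
\mu=s_2\rho+s_1\kappa
=\frac{\rho^2}{h_2^2}\bigl[s_2(h_2^2+\alpha)+s_1(\alpha-\beta_1)\bigr]
=\frac{\rho^2}{h_2^2}\,s_2(h_2^2+\beta_2)=\frac{s_2\rho^2}{\rho_2}.
\]
At these labels the contributions of $v_1$ and $-v_1$ cancel, and the conditional
means are $\pm(s_2\rho/\mu)Qv_2$. They therefore contribute
$s_2^2\rho^2q_2^2/\mu=s_2\rho_2q_2^2$ to the last term of \eqref{eq:bayes}. Using
\eqref{eq:gap}, we obtain
\[
\hs\ge\sum_i s_iq_i^2(1-\rho_i)>\sum_i s_i\,a(a+bh_i)
=a^2+b^2\sum_i s_i\beta_i=\hs,
\]
which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1} and Corollary~\ref{c:2}]
By the Cauchy inequality, \eqref{eq:ab} implies $e(\beta)\le a^2+\beta b^2$ for all
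$\beta$, and so $\bar e(\alpha)\le a^2+\alpha b^2$. Lemma~\ref{l:2} therefore
settles the case $e\equiv+\infty$. Let $e$ be finite. Then
$e(\beta)\le e(1)(1+\beta)$, so $\bar e$ is finite too. In view of
Lemma~\ref{l:2} and \eqref{eq:lin}, it remains to find $T$ and $K$ with
\begin{equation}\label{eq:goal}
Q=TF+KH,\qquad \|T\|^2+\alpha\|K\|^2\le\bar e(\alpha).
\end{equation}

First let $\dim\Z=d<\infty$. For $\tau>0$ and a symmetric operator $U$ on $\Z$,
put
\[
\Phi(U)=\tau\ln\spur\exp(U/\tau)
=\max_{P\ge0,\ \spur P=1}\bigl(\spur PU-\tau\spur P\ln P\bigr).
\]
The gradient of $\Phi$ is the maximizer $P(U)=\exp(U/\tau)/\spur\exp(U/\tau)$,
which is positive definite, and
\begin{equation}\label{eq:soft}
\lambda_{\max}(U)\le\Phi(U)\le\spur P(U)U+\tau\ln d .
\end{equation}
The pairs $(T,K)$ with $Q=TF+KH$ form a non-empty closed affine subspace
$\mathscr A$ of the Hilbert space $\X^d\times\Y^d$. The function
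$\Phi(TT')+\alpha\Phi(KK')$ is smooth and coercive. It is convex, being a maximum
of convex quadratic functions. Let $(\hat T,\hat K)$ minimize it on $\mathscr A$,
and put $P_1=P(\hat T\hat T')$, $P_2=\alpha P(\hat K\hat K')$. The convex function
\[
\Psi(T,K)=\spur P_1TT'+\spur P_2KK'
\]
has the same derivative at $(\hat T,\hat K)$, so this point also minimizes $\Psi$
on $\mathscr A$.

Let $o_i$ be orthonormal eigenvectors of $P_1^{-1/2}P_2P_1^{-1/2}$, with
eigenvalues $\beta_i>0$, and put $\ell_i=P_1^{1/2}o_i$. Then
\[
P_1=\sum_i\ell_i\ell_i',\quad P_2=\sum_i\beta_i\ell_i\ell_i',\quad
\sum_i\|\ell_i\|^2=1,\quad\sum_i\beta_i\|\ell_i\|^2=\alpha,
\]
and $\Psi(T,K)=\sum_i\bigl(\|T'\ell_i\|^2+\beta_i\|K'\ell_i\|^2\bigr)$. Since the
$\ell_i$ form a basis, the pairs $(T'\ell_i,K'\ell_i)$ vary independently, each
subject only to \eqref{eq:zu} with $\ell=\ell_i$. Lemma~\ref{l:1} gives
$\hat K'\ell_i=K_{\beta_i}'\ell_i$ and, by concavity of $\bar e$,
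\[
\Psi(\hat T,\hat K)\le\sum_i\|\ell_i\|^2e(\beta_i)\le\bar e(\alpha).
\]
By \eqref{eq:soft},
\begin{equation}\label{eq:bank}
\|\hat T\|^2+\alpha\|\hat K\|^2\le\bar e(\alpha)+(1+\alpha)\tau\ln d .
\end{equation}

For arbitrary $\Z$, take finite-rank orthogonal projections $\Pi_j\to I$ strongly.
Replacing $Q$ by $\Pi_jQ$ does not increase $e$. So \eqref{eq:bank} gives operators
with $\Pi_jQ=T^{(j)}F+K^{(j)}H$ and
$\|T^{(j)}\|^2+\alpha\|K^{(j)}\|^2\le\bar e(\alpha)+1/j$. A subsequence converges in
the weak operator topology. The norm is lower semicontinuous in this topology,
so the limit satisfies \eqref{eq:goal}. This proves the theorem.
Corollary~\ref{c:2} follows from \eqref{eq:bank} with small $\tau$.
\end{proof}

Theorems~\ref{t:2} and~\ref{t:3} both reduce to planar problems of the following
form. The unknown $\theta$ lies in a compact set $\Theta\subset\RR^2$, the data are
$y=H\theta+\eta\in\RR^2$, and the target is $Q\theta\in\RR^2$. The noise satisfies
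$M\eta=0$ and $MN(\eta)\le\alpha$, where $N$ is a positive definite quadratic form.
An estimate is \emph{allowed} if its $j$-th component depends only on $\pi_jy$,
where $\pi_1,\pi_2$ are fixed linear maps.

\begin{lem}\label{l:3}
Let $K$ be an allowed linear estimate and $T=Q-KH$. Assume that $|T\theta|\le1$ on
$\Theta$ and $|K\eta|^2\le N(\eta)$ on $\RR^2$. If no allowed estimate has
guaranteed error below $1+\alpha$, then there is a random pair
$(\theta,\eta)\in\Theta\times\RR^2$ such that
\begin{gather*}
M[\eta\mid\theta]=0,\qquad |T\theta|=1\ \text{a.s.},\qquad
M|K\eta|^2=MN(\eta)=\alpha,\\
M[(Q\theta)_j\mid\pi_jy]=(Ky)_j,\qquad j=1,2.
\end{gather*}
\end{lem}

\begin{proof}
Let $\mathscr P$ be the set of laws on $\Theta\times\RR^2$ with
$M[\eta\mid\theta]=0$ and $MN(\eta)\le\alpha$. It is convex and tight. It is also
weakly closed, because $MN(\eta)$ is lower semicontinuous and the identities
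$M\eta g(\theta)=0$, $g\in C(\Theta)$, pass to the limit by uniform integrability.
Thus $\mathscr P$ is compact.

For bounded continuous allowed $\varphi$, the quantity $M|Q\theta-\varphi(y)|^2$
is continuous and affine in the law, and is convex and sup-norm continuous in
$\varphi$. Sion's minimax theorem \cite{Sio} gives
\[
\max_{\mathscr P}\inf_\varphi M|Q\theta-\varphi(y)|^2
=\inf_\varphi\max_{\mathscr P}M|Q\theta-\varphi(y)|^2\ge1+\alpha .
\]
Take a maximizing law. Bounded continuous functions are dense in $L_2$, so
\[
1+\alpha\le\sum_jM\bigl((Q\theta)_j-M[(Q\theta)_j\mid\pi_jy]\bigr)^2
\le M|Q\theta-Ky|^2=M|T\theta|^2+M|K\eta|^2\le1+\alpha .
\]
Equality throughout gives all the assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:2}]
For (a)$\Rightarrow$(b), subtract $f_0$ and apply Theorem~\ref{t:1} to the maps
$I$, $HL$, $QL$ on $V=\X$. The implication (b)$\Rightarrow$(c) is clear. We assume
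that $\G$ is not an ellipsoid and disprove (c).

\emph{Step 1: reduction to the plane.}
The images of $\G$ under bounded linear maps into $\RR^2$ are compact and convex.
Suppose that all of them are ellipses, segments or points. Then on every plane
the support function of $\G$ is a linear form plus the square root of a
non-negative quadratic form. So its odd part is a bounded linear form
$(f_0,\cdot)$. The square of its even part is continuous and satisfies the
parallelogram law, so it equals $\|L\cdot\|^2$ for some bounded $L=L'\ge0$. This
makes $\G$ an ellipsoid, a contradiction.

Hence some planar image $\Theta$ has interior points and is not an ellipse. We
choose data and target to be functions of $\theta\in\Theta$. Known shifts of data
and target affect neither the affine nor the general minimax error. We may
therefore assume that the ellipse of least area containing $\Theta$ is the unit
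disc.

\emph{Step 2: moments which force a finite support.}
Let $C$ be the intersection of $\Theta$ with the unit circle. John's theorem
\cite{Joh} states that $C$ carries a probability measure with mean $0$ and second
moment matrix $I/2$. Let $\mathscr M$ be the set of pairs $(M\theta,M\theta\theta')$
of probability measures on $C$. It is a compact convex subset of the
four-dimensional affine space $\RR^2\times\{S=S':\spur S=1\}$.

Since $\Theta$ is not the disc, some unit vector $p$ is not in $C$. Then
$(0,pp')\notin\mathscr M$, since a measure with these moments has mass $1/2$ at $p$.
Let $(0,S)$ be the last point of $\mathscr M$ on the segment from $(0,I/2)$ to
$(0,pp')$. Then $S$ is positive definite, and $(0,S)$ is not interior to
$\mathscr M$. So some non-constant affine function is non-negative on $\mathscr M$
and vanishes at $(0,S)$. Evaluated at $(\theta,\theta\theta')$, $|\theta|=1$, it is
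a non-constant trigonometric polynomial of degree at most two. Every measure on
$C$ with moments $(0,S)$ is therefore supported in the zero set $Z$ of this
polynomial, which has at most four points.

\emph{Step 3: the observation problem.}
Choose $W$ with $WSW'=I$. After multiplying $W$ on the left by a rotation, the
first coordinate of $\xi=W\theta$ separates the points of $Z$. Let $w_1,w_2$ be the
columns of $W^{-1}$; then $|w_1|^2+|w_2|^2=\spur S=1$. For $0<\tau<1$ put
\begin{gather*}
R=\diag(\tau,1),\qquad H=W,\qquad K=W^{-1}R^{-1},\qquad Q=I+KW,\\
N(\eta)=|K\eta|^2,\qquad \alpha=\spur KRK'=|w_1|^2/\tau+|w_2|^2,\qquad
\pi_1=\pi_2=I.
\end{gather*}
Then $T=I$, $y=\xi+\eta$ and $Q\theta=K(I+R)\xi$. The guaranteed error of $K$ is at
most $1+\alpha$. Now let $\theta$ be distributed on $C$ with moments $(0,S)$, and let
$\eta$ be independent and centred, with covariance $R$. The best affine predictor
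of $Q\theta$ is then $Ky$, and its average error is $1+\alpha$. So the affine
minimax error is $1+\alpha$.

Suppose that no estimate does better, and take the random pair of
Lemma~\ref{l:3}. It satisfies $\theta\in C$ a.s.\ and $(I+R)M[\xi\mid y]=y$. Taking
expectations gives $M\xi=0$. Multiplying by $y'$ and taking expectations gives
\[
M\eta\eta'=R\,M\xi\xi' .
\]
The left side is symmetric and $\tau\ne1$, so $M\xi\xi'=\diag(c_1,c_2)$. The
equalities $M|\theta|^2=1$ and $M|K\eta|^2=\alpha$ become
\[
|w_1|^2c_1+|w_2|^2c_2=1,\qquad |w_1|^2c_1/\tau+|w_2|^2c_2=\alpha .
\]
Their only solution is $c_1=c_2=1$. Thus $\theta$ has moments $(0,S)$, so
$\theta\in Z$ a.s. Moreover,
\[
M\eta_1^2=\tau,\qquad M(\xi_2-M[\xi_2\mid y])^2=M(\xi_2-y_2/2)^2=1/2 .
\]

Let $\Delta$ be the diameter of $WZ$, and let $\delta>0$ be the least gap between the
first coordinates of its points. Estimate $\xi$ by a point of $WZ$ whose first
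coordinate is nearest to $y_1$. By Chebyshev's inequality this is wrong with
probability at most $4\tau/\delta^2$. Hence $1/2\le4\tau\Delta^2/\delta^2$. Neither
$\Delta$ nor $\delta$ depends on $\tau$, so this fails for small $\tau$.

For such $\tau$ a nonlinear estimate has guaranteed error below $1+\alpha$.
Replacing the data by $Ky/\sqrt\alpha$ makes the noise norm Euclidean and the
energy bound equal to $1$. This disproves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:3}]
\emph{Step 1: a problem with two instants.}
Let $0<\tau<1$ and $k=1-\tau/2$. Take the sensor and target
\[
H_0\theta=(\theta_1+\theta_2,\ \theta_1)',\qquad
Q_0\theta=(\tfrac32\theta_1,\ \theta_2)',
\]
with $\pi_1y=y_1$ and $\pi_2y=y$. Put
\[
Ky=\bigl(\tfrac12y_1,\ k(y_1-y_2)\bigr)',\qquad\text{so that}\qquad
T\theta=\bigl(\theta_1-\tfrac12\theta_2,\ \tfrac\tau2\theta_2\bigr)'.
\]
Let $\Theta$ be the ellipse $|T\theta|\le1$, and let $N(\eta)=|K\eta|^2+\eta_2^2$. Let
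$S=c\diag(1,2-\tau)$, where $c\in(0,1)$ is fixed by $\spur TST'=1$. Finally put
$\alpha=c\tau(\frac14+k^2)$.

The boundary of $\Theta$ carries a centred law with second moment matrix $S$. To
get it, let $T\theta$ have coordinates $\pm\sqrt{\lambda_i}$, with independent signs,
in an orthonormal eigenbasis of $TST'$ with eigenvalues $\lambda_i$. Add independent
centred noise with $M\eta_1^2=c\tau$ and $\eta_2=0$. The two errors of $Ky$ are
\[
\theta_1-\tfrac12\theta_2-\tfrac12\eta_1\qquad\text{and}\qquad
\tfrac\tau2\theta_2-k\eta_1 .
\]
The first is uncorrelated with $y_1$, and the second with both $y_1$ and $y_2$. So
$Ky$ is the best allowed affine predictor for this law, with average error
$1+\alpha$. Every allowed affine estimate thus has guaranteed error at least
$1+\alpha$.

\emph{Step 2: for some $\tau$ an allowed estimate does better.}
Suppose not, and for each $\tau$ take the random pair of Lemma~\ref{l:3}. From
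$M|K\eta|^2=MN(\eta)=\alpha$ we get $\eta_2=0$ and $M\eta_1^2=c\tau\le\tau$. In
particular $y_2=\theta_1$. Conditioning the identity
$M[\theta_2\mid y]=k(\theta_2+\eta_1)$ on $\theta_1$ gives
$M[\theta_2\mid\theta_1]=0$, because $k\ne1$. Put $\eps=\theta_1-\frac12\theta_2$ and
$u=\theta_1+\theta_2$. Then
\[
\eps^2+\tfrac{\tau^2}4\theta_2^2=1,\qquad M[\eps\mid\theta_1]=\theta_1,\qquad
M[\eps-\tfrac12\eta_1\mid u+\eta_1]=0 .
\]
Hence $|\theta_1|\le1$ and $|\theta_2|\le4$. Let $\tau\to0$ along a sequence for which
the laws of $\theta$ converge. Testing the conditional identities against bounded
Lipschitz functions, we find that under the limit law
\[
\eps=\pm1,\qquad |\theta_1|\le1,\qquad u=3\theta_1-2\eps,\qquad
M[\eps\mid\theta_1]=\theta_1,\qquad M[\eps\mid u]=0 .
\]
On $\{u>1\}$ we have $\eps=-1$, and on $\{u<-1\}$ we have $\eps=1$. Since
$M[\eps\mid u]=0$, both events are null. So $\theta_1=(u+2\eps)/3$ has the sign of
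$\eps$, and $\eps$ is a function of $\theta_1$. Then
$\theta_1=M[\eps\mid\theta_1]=\eps$ and $u=\eps$. This contradicts $M[\eps\mid u]=0$.

\emph{Step 3: realization as a BVP.}
Fix $\tau$ as in Step 2. Completing the square in $\eta_2$, write
$N(\eta)=\alpha|\Gamma\eta|^2$ with $\Gamma$ lower triangular and invertible. Let
$\chi_0,\dots,\chi_4\ge0$ be continuous functions of unit $\mathbb L_2$ norm,
supported in five consecutive disjoint subintervals of $(0,\omega)$. Put
$A=-\chi_0I$, $B=\chi_0B_0$, and
\[
H(t)x=\chi_1(t)(\Gamma H_0x)_1+\chi_3(t)(\Gamma H_0x)_2,\qquad
Q(t)x=\chi_2(t)(Q_0x)_1+\chi_4(t)(Q_0x)_2 .
\]
The BVP is uniquely solvable. To the right of the support of $\chi_0$, its solution
is the constant $\theta=B_0\int_0^\omega g(t)f(t)\dt$, where $g$ is a non-zero scalar
function independent of $B_0$. Choose the $2\times2$ matrix $B_0$ so that $\theta$
ranges over $\Theta$, and bound the noise energy by $1$.

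Apply an allowed planar estimate to $\Gamma^{-1}\bigl((y,\chi_1),(y,\chi_3)\bigr)'$,
and use its components as the coefficients of $\chi_2$ and $\chi_4$. The result is
causal, and by Bessel's inequality its guaranteed error is no larger. Conversely,
restrict a causal affine estimate to data in the span of $\chi_1,\chi_3$, and
project its values onto the span of $\chi_2,\chi_4$. This gives an allowed affine
planar estimate whose guaranteed error is no larger. The strict gap from Steps 1
and 2 therefore persists.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:1}]
The space $V$ is a Hilbert space for the norm $(|x(0)|^2+\|f\|^2)^{1/2}$. The
bounded map $v\mapsto(f,Hx/\sqrt\beta)$ is bounded below on the subspace $x(0)=0$,
which has finite codimension. So its range is closed. Hence $e$ is finite iff $Q$
vanishes on the kernel of this map, which is the stated condition. Closedness
also shows that $K_\beta y=Q\hat x$ for any minimizer $(\hat x,\hat f)\in V$ of
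$\|f\|^2+\beta^{-1}\|y-Hx\|^2$.

The operator $(x,f)\mapsto\dot x-Ax-Bf$, defined for periodic $x\in W_2^1$, has
closed range of finite codimension. Lagrange's multiplier rule therefore applies.
It shows that the minimizers are given by \eqref{eq:obs}, with $\hat f=B'p$.

The map $v\mapsto x\in\mathbb L_2^n$ is compact, so the supremum \eqref{eq:e} is
attained. At a maximizer the same rule gives \eqref{eq:eig} with $\lambda=e(\beta)$.
Conversely, integrating $\frac{\mathrm d}{\mathrm dt}(z,p)$ over the period in
\eqref{eq:eig} gives $\lambda^{-1}\|Qp\|^2=\|B'z\|^2+\beta^{-1}\|Hp\|^2$. Since
$(p,B'z)\in V$, it follows that $\lambda\le e(\beta)$ whenever $Qp\ne0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:3}]
Rescale $H$ so that $\alpha=1$, and take $a,b$ from Lemma~\ref{l:2}. Then
$\|\widetilde Q_1(g,h)\|\le a\|g\|+b\|h\|$ on $E_1$. If $(g,h)$ is the projection of a
unit vector $(g_0,0)$ onto $E_1$, then $\|g\|^2+\|h\|^2=(g,g_0)\le\|g\|$. So the point
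$(\|g\|,\|h\|)$ lies in the disc of radius $\frac12$ centred at $(\frac12,0)$. This
gives $\|T_1\|\le(a+\sqrt{\hs})/2$, and in the same way $\|K_1\|\le(b+\sqrt{\hs})/2$. By
\eqref{eq:lin},
\[
\sigma(K_1)\le\tfrac14\bigl(3\hs+2(a+b)\sqrt{\hs}\,\bigr)
\le\tfrac{3+2\sqrt2}{4}\,\hs .
\]

For equality take $A=-I$, $B=I$, $H=\diag(h_1,h_2)$ with $h_{1,2}=\sqrt2\mp1$, and
$Q=I+H$. Here $\|x\|\le\|f\|$, so the estimate $\varphi(y)=y$ shows that $\hs(1)\le2$. On
constant data, $K_1=Q(I+H^2)^{-1}H$. Take a constant state of unit $\mathbb L_2$ norm
along the first axis. Take constant noise of unit norm and random sign along the
second axis. Then
\[
\sigma(K_1)\ge\Bigl(\frac{1+h_1}{1+h_1^2}\Bigr)^2
+\Bigl(\frac{h_2(1+h_2)}{1+h_2^2}\Bigr)^2=\frac{3+2\sqrt2}{2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:4}]
On $V_*=\{(v,w)\in V\times\mathcal N:Hv=Gw\}$ consider the input $Fv$, the sensor $w$
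and the target $Qv-Lw$. The data of this auxiliary problem are $y_*=w+\zeta$, and
\[
y=Gy_*,\qquad Qv+L\zeta=(Qv-Lw)+Ly_* .
\]
Since $G$ is onto, an estimate $\varphi$ for the original problem has the same
guaranteed error as the estimate $\varphi(Gy_*)-Ly_*$ for the auxiliary one. So the
auxiliary minimax error does not exceed the original one. It is attained by an
operator $K_*$ satisfying \eqref{eq:goal} for the auxiliary problem. Applying that
identity to $(0,w)$ with $Gw=0$ gives $(K_*+L)w=0$. By the open mapping theorem,
$K_*+L=KG$ for some bounded $K$. The estimate $K$ has the same guaranteed error as
$K_*$, and so it is minimax.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ZDN} S.~Zhuk, S.~Demidenko, A.~Nakonechniy, Minimax state observation in
linear one dimensional 2-point boundary value problems, arXiv:0704.2212 (2007).
\bibitem{HLP} G.~H.~Hardy, J.~E.~Littlewood, G.~P\'olya, \emph{Inequalities},
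Cambridge University Press, 1934.
\bibitem{MM} A.~A.~Melkman, C.~A.~Micchelli, Optimal estimation of linear operators
in Hilbert spaces from inaccurate data, \emph{SIAM J. Numer. Anal.} 16 (1979),
87--105.
\bibitem{Pin} M.~S.~Pinsker, Optimal filtration of square-integrable signals in
Gaussian noise, \emph{Probl. Inf. Transm.} 16 (1980), 120--133.
\bibitem{Don} D.~L.~Donoho, Statistical estimation and optimal recovery,
\emph{Ann. Statist.} 22 (1994), 238--270.
\bibitem{JN} A.~Juditsky, A.~Nemirovski, Near-optimality of linear recovery from
indirect observations, arXiv:1704.00835 (2017).
\bibitem{Kri} K.~Yu.~Krivosheev, On optimal recovery of values of linear operators
from information known with a stochastic error, \emph{Sb. Math.} 212 (2021),
1588--1607.
\bibitem{Osi} K.~Yu.~Osipenko, Optimal recovery of linear operators from
information of random functions, arXiv:2405.11363 (2024).
\bibitem{Wil} M.~Wilczy\'nski, Minimax estimation in linear regression with
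ellipsoidal constraints, \emph{J. Statist. Plann. Inference} 137 (2007), 79--86.
\bibitem{FL} S.~Foucart, C.~Liao, Radius of information for two intersected
centered hyperellipsoids and implications in optimal recovery from inaccurate
data, \emph{J. Complexity} 83 (2024).
\bibitem{Ste} S.~B.~Stechkin, Best approximation of linear operators,
\emph{Math. Notes} 1 (1967), 91--99.
\bibitem{Nes} Yu.~Nesterov, Smoothing technique and its applications in
semidefinite optimization, \emph{Math. Program.} 110 (2007), 245--259.
\bibitem{Sio} M.~Sion, On general minimax theorems, \emph{Pacific J. Math.} 8
(1958), 171--176.
\bibitem{Joh} F.~John, Extremum problems with inequalities as subsidiary
conditions, in \emph{Studies and Essays Presented to R.~Courant}, Interscience,
1948, 187--204.
\end{thebibliography}
\end{document}
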